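# Sparsity and Overlap at Local Minimisers of Kernel Fuzzy Relational Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theory for fuzzy clustering tells us when the uniform solution is unstable, but not how fuzzy the partition found in its place can be. We ask how many clusters a typical object can belong to at a local minimiser. For the quadratic, exponential and complementary root fuzzifiers, the answer is bounded in terms of the fuzzifier and the dimension $p$, whatever the data, the sample size and the number of clusters. With the complementary root fuzzifier of parameter $m$, an object has on average at most $2+(m-1)p/2$ non-zero memberships. All three bounds are optimal up to an additive error that is exponentially small in $p$. In contrast, fuzzy $c$-means has almost uniform local minimisers for every $m>1$, even in the plane, where the uniform solution is always unstable. Under a mild regularity condition, we characterise the fuzzifiers that exclude this behaviour. We also determine the order of the largest possible overlap for sums and products of Gaussian kernels.

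*Keywords:* Fuzzy clustering, relational data, sparse memberships, partition coefficient, fuzzifier selection

## 1. Introduction

Fuzzy clustering divides each of $n$ objects, measured on $p$ variables, among $c$ clusters. The best known method is Fuzzy $c$-Means (FCM) [1, 2], and Fuzzy Relational Clustering (FRC) is its counterpart for pairwise dissimilarities [3]. In both, a fuzzifier function with parameter $m$ determines how widely an object is shared. At the extreme lies the uniform solution, in which every membership equals $1/c$.

Yu et al. [4] determined when FCM is attracted to this solution, and deduced that for $p\ge3$ it is unstable whenever $m<p/(p-2)$. Costa and Thompson [5] extended the analysis to general fuzzifiers and to Kernel FRC. They also introduced the complementary root fuzzifier, for which collapse becomes harder as $c$ grows. These results exclude a single partition. They leave open whether another local minimiser can be almost as uninformative, a possibility that [5] monitors empirically. Merged centres are observed in practice even when full collapse is avoided [6, 7].

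A related line of work seeks memberships that are exactly zero, through the fuzzifier [8–10] or through a penalty [11]. Kinjo and Lai [12] identify which memberships vanish for given centres. We are not aware of any bound on how many survive at a local minimiser, beyond the trivial $c$ per object. First-order conditions cannot provide one, since the uniform solution satisfies them.

In this paper, we ask how many clusters a typical object can belong to at a local minimiser. Our first contribution is an asymptotically exact answer for the quadratic, exponential and complementary root fuzzifiers. In particular, their membership matrices have $O(np)$ non-zero entries for every $c$. Our second contribution is a criterion on the fuzzifier that decides whether almost uniform local minimisers exist. Our third contribution is an extension to Gaussian kernels, which separates sums of kernels from products.

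Second-order tests for a given fixed point of FCM are classical [13–15], and our starting point is a condition of that type. Taking its trace follows [4], where this is done at the uniform solution; similar arguments are used for interaction energies [16]. The new observations are that the trace constrains the memberships alone at *every* local minimiser, and that this constraint is essentially attained.

Section 2 fixes the setting, Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Section 5 treats general fuzzifiers, Section 6 treats Gaussian kernels, and Section 7 concludes.

## 2. Fuzzy Relational Clustering

Let $z_j=\phi(x_j)$ be the images of the observations in the feature space $\mathcal H$ of a positive semi-definite kernel, and let $R_{jk}=\|z_j-z_k\|^2$. The linear kernel gives $z_j=x_j\in\mathbb R^p$. For $c\ge2$, a membership matrix $\mathbf U=(u_{ij})$ has non-negative entries with $\sum_{i=1}^c u_{ij}=1$. Writing $S_i=\sum_j t(u_{ij})$, the objective is

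$$
J_{\rm FRC}(\mathbf U)=\sum_i\frac{\sum_{j,k}t(u_{ij})t(u_{ik})R_{jk}}{2S_i}=\min_{\mathbf V}J(\mathbf U,\mathbf V),\qquad J(\mathbf U,\mathbf V)=\sum_{i,j}t(u_{ij})\|z_j-v_i\|^2 .
$$

The minimum is attained at the centres $v_i=\sum_jt(u_{ij})z_j/S_i$.

### 2.1. Fuzzifier functions

A fuzzifier $t$ is continuous on $[0,1]$ with $t(0)=0$ and $t(1)=1$, and is $\mathcal C^2$ on $(0,1)$ with $t',t''>0$. Derivatives at the endpoints are one-sided. We set

$$
a=t'(0),\qquad g(u)=\frac{2t'(u)^2}{t''(u)},\qquad \kappa(t,u)=\frac{g(u)}{t(u)},
$$

so that $\kappa$ is the stability factor of [5]. Convexity gives $au\le t(u)\le u$. The power fuzzifier $u^m$ of FCM has $a=0$. We call the following three fuzzifiers *sparse*, and write $\gamma=1/g(0)$.

| Fuzzifier | $t(u)$ | $a$ | $\gamma$ | $\gamma g(u)$ | $N_0$ |
|---|---|---|---|---|---|
| Quadratic, $0<m<1$ | $mu^2+(1-m)u$ | $1-m$ | $\frac{m}{(1-m)^2}$ | $\left(1+\frac{2mu}{1-m}\right)^2$ | $1$ |
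| Exponential, $m>0$ | $\frac{e^{mu}-1}{e^m-1}$ | $\frac{m}{e^m-1}$ | $\frac{e^m-1}{2}$ | $e^{mu}$ | $1$ |
| Complementary root, $m>1$ | $1-(1-u)^{1/m}$ | $\frac1m$ | $\frac{m-1}{2}$ | $1-t(u)$ | $2$ |

Fix the centres and a point $z$, and put $d_i=\|z-v_i\|^2$. If $z$ is not a centre, strict convexity gives a unique membership vector $u(z)$ minimising $\sum_i t(u_i)d_i$. It is characterised by the existence of $\mu>0$ such that

$$
t'(u_i)\,d_i\ge\mu\quad\text{for all }i,\qquad\text{with equality whenever }u_i>0. \tag{1}
$$

We call cluster $i$ *tight* for $z$ when equality holds. If $z$ equals exactly one centre, then $u(z)$ is again unique, and it is crisp. By uniqueness and compactness, $u(z)$ is continuous in $z$ and the centres in both cases.

The complementary root has $t'(1)=\infty$, so every point other than a centre has at least two positive memberships. This explains the column $N_0$.

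### 2.2. Overlap in fuzzy clustering

A local minimiser of $J_{\rm FRC}$ is *proper* if no cluster is empty and no object coincides with two centres. Some such condition is needed, since an object lying on several coincident centres can be split among them at no cost. For the same reason, every strict local minimiser without empty clusters is proper.

Let $N_j=\#\{i:u_{ij}>0\}$. We study the *mean overlap* and the partition coefficient [17],

$$
\bar N=\frac1n\sum_jN_j,\qquad \mathrm{PC}=\frac1n\sum_{i,j}u_{ij}^2 .
$$

Since $\sum_iu_{ij}^2\ge1/N_j$, Jensen's inequality gives $1\le1/\mathrm{PC}\le\bar N\le c$. At the uniform solution, $1/\mathrm{PC}=\bar N=c$.

We use one result of [5, Theorem 3.2 and the proof of Corollary 3.2.1]. Let $\bar{\mathbf K}$ be the centred Gram matrix, assume that its diagonal part $\mathbf D$ is positive definite, and set $\mathbf F=\mathbf D^{-1/2}\bar{\mathbf K}\mathbf D^{-1/2}/n$. The uniform solution is stationary. If its rows are perturbed by vectors $\delta_i$ summing to zero, the second-order term of $J_{\rm FRC}$ is

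$$
\tfrac12t''(1/c)\sum_i\delta_i^\top\mathbf D^{1/2}\{\mathbf I-\kappa(t,1/c)\mathbf F\}\mathbf D^{1/2}\delta_i .
$$

It is therefore a proper local minimiser when

$$
\kappa(t,1/c)\,\lambda_{\max}(\mathbf F)<1, \tag{2}
$$

and it is unstable when the strict inequality is reversed.

## 3. Stability analysis

### 3.1. A stability condition at an arbitrary local minimiser

For $0<u_{ij}<1$, define $w_{ij}=t'(u_{ij})/t''(u_{ij})$ and $\pi_{ij}=w_{ij}/\sum_{l:u_{lj}>0}w_{lj}$. These depend on $\mathbf U$ only. A primed sum $\sum'$ is restricted to terms with $0<u_{ij}<1$.

**Theorem 3.1.** *At a proper local minimiser, for every cluster $i$ and every $h\in\mathcal H$,*

$$
{\sum_j}'g(u_{ij})(1-\pi_{ij})\frac{\langle z_j-v_i,h\rangle^2}{\|z_j-v_i\|^2}\le S_i\|h\|^2 . \tag{3}
$$

*Proof.* Since $J(\mathbf U',\mathbf V')\ge J_{\rm FRC}(\mathbf U')$ for all $\mathbf U'$ and $\mathbf V'$, the pair $(\mathbf U,\mathbf V)$ is a local minimiser of $J$. By convexity, each column of $\mathbf U$ is optimal for $\mathbf V$. By properness, an object with $0<u_{ij}<1$ is not a centre, so (1) holds for it with a multiplier $\mu_j$.

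Replace $v_i$ by $v_i+\epsilon h$. For each such object, replace every positive $u_{lj}$ by $u_{lj}+\epsilon\delta_{lj}$, where

$$
\delta_{lj}=s_jw_{lj}\big(\mathbb 1\{l=i\}-\pi_{ij}\big),\qquad s_j=\frac{2\langle z_j-v_i,h\rangle}{d_{ij}},\qquad d_{lj}=\|z_j-v_l\|^2 .
$$

Then $\sum_l\delta_{lj}=0$, so the perturbation is admissible for small $|\epsilon|$. We also have $\sum_l\delta_{lj}^2/w_{lj}=s_j^2w_{ij}(1-\pi_{ij})$.

The first-order change of $J$ vanishes. Using $t''(u_{lj})d_{lj}=\mu_j/w_{lj}$, the coefficient of $\epsilon^2$ is

$$
S_i\|h\|^2+{\sum_j}'w_{ij}(1-\pi_{ij})\Big\{\tfrac12\mu_js_j^2-2t'(u_{ij})s_j\langle z_j-v_i,h\rangle\Big\}.
$$

As $\mu_j=t'(u_{ij})d_{ij}$, the braces equal $-2t'(u_{ij})\langle z_j-v_i,h\rangle^2/d_{ij}$. The coefficient must be non-negative, which is (3). ∎

The data enter (3) only through directions, and these can be summed out. We say that the data have *angular dimension at most* $\Delta$ if, for every $v\in\mathcal H$, there are finitely many vectors $h_s$ with

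$$
\sum_s\|h_s\|^2\le\Delta,\qquad \sum_s\langle z_j-v,h_s\rangle^2\ge\|z_j-v\|^2\quad\text{for all }j .
$$

For the linear kernel, an orthonormal basis gives $\Delta=p$.

**Corollary 3.1.1.** *If the angular dimension is at most $\Delta$, every proper local minimiser satisfies*

$$
{\sum_j}'g(u_{ij})(1-\pi_{ij})\le\Delta\sum_jt(u_{ij}),\qquad i=1,\dots,c. \tag{4}
$$

*Proof.* Sum (3) over the vectors $h_s$ associated with $v=v_i$. ∎

For the power fuzzifier, $\pi_{ij}=u_{ij}$ and $g(u)=2mu^m/(m-1)$. For FCM, (4) therefore becomes

$$
\frac{\sum_ju_{ij}^{m+1}}{\sum_ju_{ij}^m}\ge1-\frac{(m-1)p}{2m}.
$$

The right-hand side is positive exactly when $m(p-2)<p$, which is the range found in [4]. In that range, every cluster contains an object whose membership is at least this constant, however large $c$ is.

### 3.2. A bound on the overlap

Put $\Psi_j=\sum_i'g(u_{ij})(1-\pi_{ij})$ and $T_j=\sum_it(u_{ij})\le1$. Summing (4) over the clusters gives

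$$
\sum_j\Psi_j\le\Delta\sum_jT_j . \tag{5}
$$

**Theorem 3.2.** *Let $t$ be sparse and let the angular dimension be at most $\Delta$. For all $n$ and $c$, every proper local minimiser satisfies*

$$
\bar N\le N_0+\gamma\Delta,\qquad \frac1{\mathrm{PC}}\le a\gamma\Delta+N_0-1+\frac1a .
$$

*Proof.* We claim that $\gamma\Psi_j\ge N_j-N_0$. This is clear if $N_j=1$. Otherwise the $\pi_{ij}$ sum to one, so $\sum_i'(1-\pi_{ij})=N_j-1$. For the quadratic and exponential fuzzifiers, $\gamma g\ge1$ proves the claim. For the complementary root, $\gamma g=1-t$ gives $\gamma\Psi_j\ge N_j-1-T_j\ge N_j-2$.

By (5), $\bar N\le N_0+\gamma\Delta\bar T$, where $\bar T\le1$ is the mean of the $T_j$. This is the first bound.

The Taylor coefficients of a sparse fuzzifier at zero are non-negative and sum to one. Hence $t(u)\le au+(1-a)u^2$ and $\bar T\le a+(1-a)\mathrm{PC}$. It follows that

$$
1/\mathrm{PC}\le\bar N\le N_0+a\gamma\Delta+(1-a)\gamma\Delta\,\mathrm{PC}.
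$$

If $1/\mathrm{PC}\le a\gamma\Delta$, the second bound holds. Otherwise the last term is less than $(1-a)/a$, and it holds again. ∎

At the value $m=2$ used in [5], the complementary root fuzzifier with the linear kernel thus guarantees

$$
\bar N\le2+\frac p2,\qquad \mathrm{PC}\ge\frac{4}{p+12}.
$$

In the plane, an object belongs on average to at most three clusters.

## 4. Sharpness of the bounds

In Sections 4 and 5 the kernel is linear. Suprema and infima run over all $n$ and $c$, all sets of $n$ distinct observations in $\mathbb R^p$, and all proper local minimisers. The standard basis is denoted by $b_1,\dots,b_p$.

Our examples begin with prescribed centres and widely shared points. Each centre is then held in place by a crisp point, called its *anchor*. The next result, proved in Appendix A, gives a sufficient weight for the anchors.

**Proposition 4.1.** *Let $v_1,\dots,v_c$ be distinct, and give weights $\nu_x\ge0$ to finitely many points $x$ that are not centres. Assume that $t$ is sparse, or that every $u(x)$ lies in $(0,1)^c$. Define*

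$$
f_i=\sum_x\nu_x\,t(u_i(x))(x-v_i),\qquad \mathbf M_i=\sum_{x:\ i\text{ tight for }x}\nu_x\,g(u_i(x))\frac{(x-v_i)(x-v_i)^\top}{\|x-v_i\|^2}.
$$

*Suppose that every $f_i=0$, and add an anchor of weight $\alpha_i>\lambda_{\max}(\mathbf M_i)$ at each $v_i$. Then the normalised, weighted distribution of the membership vectors of all these points is a weak limit, as $n\to\infty$, of the empirical distributions of the columns of proper local minimisers.*

Having at least $k$ positive memberships is an open condition. Also, at most $c$ distinct observations can have $N_j<N_0$. So if $t$ is sparse, and points with at least $k\ge N_0$ positive memberships carry a share $q$ of the total weight, then

$$
\sup\bar N\ge N_0+(k-N_0)q. \tag{6}
$$

**Proposition 4.2.** *Let $t$ be any fuzzifier, and suppose that $p\ge2$, $c\ge3$ and $\kappa(t,1/c)>2$. Put*

$$
A_c=\frac{c\,g(1/c)+(p-3)\,c\,t(1/c)}{p-1}.
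$$

*For every $\eta>0$ there is a proper local minimiser at which a fraction of at least $1/(1+A_c)-\eta$ of the objects have all their memberships within $\eta$ of $1/c$.*

*Proof.* Write $\zeta=t(1/c)$, $g=g(1/c)$ and $\kappa=g/\zeta$. Let the centres form a regular $c$-gon on the unit circle in the plane of $b_1$ and $b_2$. Let $\mathbf P$ be the orthogonal projection onto that plane.

Spread a unit weight evenly over the points $\pm\sqrt{p-2}\,b_k$, $k\ge3$, or place it at the origin if $p=2$. These points have squared distance $p-1$ from every centre, so their memberships are uniform. They contribute $-\zeta v_i$ to $f_i$, and $g\,(v_iv_i^\top+\mathbf I-\mathbf P)/(p-1)$ to $\mathbf M_i$.

To cancel this inward pull, spread a weight $\sigma$ evenly over the points $Rv_1,\dots,Rv_c$, with $R$ large. We have $\|Rv_l-v_i\|^2/R^2=1-2\langle v_l,v_i\rangle/R+R^{-2}$. The implicit function theorem applied to (1), together with $\sum_iv_i=0$, gives

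$$
t(u_i(Rv_l))=\zeta+g\langle v_l,v_i\rangle/R+o(1/R).
$$

Since $c^{-1}\sum_lv_lv_l^\top=\mathbf P/2$, these points contribute $\sigma\{g/2-\zeta+o(1)\}v_i$ to $f_i$. By dihedral symmetry, this contribution is exactly a multiple of $v_i$, with the same factor for every $i$. As $\kappa>2$, we can make every $f_i$ vanish with a positive weight $\sigma=2/(\kappa-2)+o(1)$.

The outer points contribute $\sigma g\mathbf P/2+o(1)$ to $\mathbf M_i$. The ratio of the total anchor weight to the remaining weight can therefore be taken to be

$$
\frac{cg}{1+\sigma}\Big(\frac1{p-1}+\frac\sigma2\Big)+o(1)=c\zeta\,\frac{\kappa+p-3}{p-1}+o(1)=A_c+o(1).
$$

Take $R$ large and apply Proposition 4.1. ∎

In particular, individual objects can belong to all $c$ clusters, so the averaging in Theorem 3.2 is necessary.

**Theorem 4.3.** *Fix a sparse fuzzifier. For every $p\ge2$,*

$$
N_0+\gamma(p-1)\le\sup\bar N\le N_0+\gamma p .
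$$

*Moreover, as $p\to\infty$,*

$$
\sup\bar N=N_0+\gamma p-O(p^22^{-p}),\qquad \sup\frac1{\mathrm{PC}}=a\gamma p+O(1).
$$

*Proof.* The upper bounds are Theorem 3.2. Since $g(u)=1/\gamma+O(u)$ and $t(u)=au+O(u^2)$,

$$
\kappa(t,1/c)=\frac{c}{a\gamma}+O(1). \tag{7}
$$

Thus Proposition 4.2 applies for large $c$, with $A_c\sim c/\{\gamma(p-1)\}$. Using (6) with $k=c$ and letting $c\to\infty$ gives $\sup\bar N\ge N_0+\gamma(p-1)$. The exponentially small error follows from the lattice construction in Appendix B.

Finally, the $2p$ observations $\pm b_k$ have $\lambda_{\max}(\mathbf F)=1/p$. By (2) and (7), their uniform solution is a proper local minimiser for some $c=a\gamma p-O(1)$, and it has $1/\mathrm{PC}=c$. ∎

Measured by $1/\mathrm{PC}$, and up to an additive constant, no proper local minimiser in $\mathbb R^p$ is fuzzier than the fuzziest stable uniform solution. For sparse fuzzifiers, the threshold of [5] therefore governs the worst case over all proper local minimisers.

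## 5. A criterion for avoiding almost uniform solutions

For a general fuzzifier, instability of the uniform solution gives no such control. The relevant quantity is

$$
\rho=\lim_{u\to0^+}\frac{u}{g(u)}=\lim_{u\to0^+}\frac{u\,t''(u)}{2t'(u)^2}\in[0,\infty].
$$

We call $t$ *regular* if this limit exists and $\kappa(t,u)>2$ for all small $u$. The second condition says that $(\log t)''<0$ near zero. Sparse fuzzifiers are regular with $\rho=0$, and power fuzzifiers are regular with $\rho=\infty$.

The largest fraction of objects that can be left without any appreciable membership is

$$
\beta(t,p)=\lim_{\varepsilon\to0^+}\ \sup\ \frac1n\,\#\{j:\max_iu_{ij}\le\varepsilon\}.
$$

**Theorem 5.1.** *Let $t$ be regular and $p\ge2$. Then*

$$
\frac{(p-1)\rho}{1+(p-1)\rho}\le\beta(t,p)\le\frac{p\rho}{1+p\rho},
$$

*where both bounds equal one if $\rho=\infty$. In particular, $\beta(t,p)=0$ if and only if $\rho=0$, and $\inf\mathrm{PC}>0$ if and only if $\rho<\infty$.*

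*Proof.* We have $(1/t')'=-2/g$. If $\rho>0$, then $1/g$ is not integrable at zero, so $a=0$.

For the lower bound, note that $c\,g(1/c)\to1/\rho$ and $c\,t(1/c)\to a$. Hence $A_c\to1/\{(p-1)\rho\}$ in all cases. Proposition 4.2 with $c\to\infty$ gives the bound.

For the upper bound, assume $\rho<\infty$ and let $\rho_\varepsilon=\sup_{0<u\le\varepsilon}u/g(u)$. If $\max_iu_{ij}\le\varepsilon<1$, then

$$
\Psi_j\ge\frac1{\rho_\varepsilon}{\sum_i}'u_{ij}(1-\pi_{ij})\ge\frac{1-\varepsilon}{\rho_\varepsilon},\qquad T_j\le\frac{t(\varepsilon)}{\varepsilon}.
$$

If such objects form a fraction $q$ of the data, then (5) gives

$$
q(1-\varepsilon)\le p\rho_\varepsilon\{1-q+q\,t(\varepsilon)/\varepsilon\}.
$$

As $\varepsilon\to0$, we have $\rho_\varepsilon\to\rho$ and $\rho_\varepsilon t(\varepsilon)/\varepsilon\to\rho a=0$. Therefore $\beta\le p\rho(1-\beta)$, as required.

Finally, $(\max_iu_{ij})^2\le\sum_iu_{ij}^2\le\max_iu_{ij}$. Hence $\inf\mathrm{PC}=0$ exactly when $\beta=1$. ∎

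The consequence for FCM is clearest in the plane. There $\mathbf F$ has trace one and rank at most two, so $\lambda_{\max}(\mathbf F)\ge1/2$ and the uniform solution is unstable for every $m>1$. Yet Proposition 4.2 applies with $A_c=c^{1-m}(m+1)/(m-1)$, which tends to zero. For $m=2$, the fraction of almost uniform objects at a local minimiser can be arbitrarily close to $c/(c+3)$.

The criterion differs from both properties recommended in [5], namely origin sparsity ($a>0$) and a threshold $1/\kappa(t,1/c)$ that vanishes as $c\to\infty$. To see this, take $t'(u)=C_s\log^{-s}(e/u)$, where $s>0$ and $C_s$ ensures $t(1)=1$. Using $t(u)\le ut'(u)$, we find

$$
\kappa(t,u)\ge\frac2s\log\frac eu,\qquad \frac u{g(u)}=\frac{s}{2C_s}\log^{s-1}\frac eu .
$$

These fuzzifiers are regular, have $a=0$, and have a vanishing threshold. For $s>1$ we get $\beta=1$, so a vanishing threshold does not exclude almost uniform solutions. For $s=1$ we get $0<\beta<1$. For $s<1$ we get $\beta=0$, so origin sparsity, although sufficient among regular fuzzifiers, is not necessary.

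## 6. The effect of the bandwidths

With a Gaussian kernel, the mapped observations can span $n$ dimensions. Their angular dimension is nevertheless bounded independently of $n$. Consider the product and the sum of the kernels $\exp\{-(x_l-x_l')^2/(2\theta_l^2)\}$, $l=1,\dots,p$. Suppose that variable $l$ has range at most $r_l\theta_l$, where $r_l>0$.

**Theorem 6.1.** *For the product and sum kernels respectively, the angular dimension is at most*

$$
\Delta_{\rm prod}=2p+4+2\prod_l\Big(1+\tfrac72\sqrt p\,r_l\Big),\qquad \Delta_{\rm sum}=8p+7\sum_lr_l .
$$

*Fix $p$ and a sparse fuzzifier. Over all such data, all $c$ and all proper local minimisers, the suprema of $\bar N$ and $1/\mathrm{PC}$ are both of exact order $\prod_l(1+r_l)$ for the product kernel, and of exact order $1+\sum_lr_l$ for the sum kernel.*

*Proof.* Rescale so that every $\theta_l=1$, and begin with the product kernel $k$. Cover the data by $M\le\prod_l(1+\frac72\sqrt p\,r_l)$ balls of radius $1/7$, with centres $\xi_1,\dots,\xi_M$. Given $v\in\mathcal H$, let $x_0$ be an observation whose image is nearest to $v$, and set

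$$
E=\operatorname{span}\{v,\ \phi(x_0),\ \partial_1\phi(x_0),\dots,\partial_p\phi(x_0),\ \phi(\xi_1),\dots,\phi(\xi_M)\}.
$$

For an observation $x$, write $y=\phi(x)-v$ and $\omega=\operatorname{dist}(y,E)^2=\operatorname{dist}(\phi(x),E)^2$. Since $\|\phi(x)-\phi(\xi)\|\le\|x-\xi\|$, we have $\omega\le1/49$.

Differentiating the kernel shows that $\phi(x_0)$ and the $\partial_l\phi(x_0)$ are orthonormal. Their inner products with $\phi(x)$ are $k_0=k(x,x_0)$ and $k_0(x-x_0)_l$. As $\|x-x_0\|^2=-2\log k_0\ge2(1-k_0)$,

$$
\omega\le1-k_0^2(3-2k_0)=(1-k_0)^2(1+2k_0)\le3(1-k_0)^2 .
$$

The choice of $x_0$ gives $2(1-k_0)=\|\phi(x)-\phi(x_0)\|^2\le4\|y\|^2$. Hence $\omega\le12\|y\|^4$.

The geometric mean of the two bounds gives $\omega\le\|y\|^2/2$. An orthonormal basis of $E$, multiplied by $\sqrt2$, therefore shows that the angular dimension is at most $2(p+2+M)\le\Delta_{\rm prod}$.

The feature space of the sum kernel is the direct sum of $p$ one-variable spaces. Taking the union of the corresponding families of vectors gives the bound $\sum_l(8+7r_l)=\Delta_{\rm sum}$. Theorem 3.2 now yields the stated orders as upper bounds.

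For the lower bounds, choose $s=s(p)$ with $\sum_{q\in\mathbb Z^p}e^{-s^2\|q\|^2/2}\le2$. For the product kernel, take a grid of spacing $s$ with $n=\prod_l(1+\lfloor r_l/s\rfloor)$ points. The Gram matrix has row sums at most $2$, so $\lambda_{\max}(\bar{\mathbf K})\le2$ and $D_{jj}\ge1-4/n$. Thus $\lambda_{\max}(\mathbf F)\le4/n$ for $n\ge8$.

For large $n$, (2) and (7) give a uniform local minimiser with $c$ of order $n$. For bounded $n$, the trivial bound $1/\mathrm{PC}\ge1$ suffices. For the sum kernel, apply the same construction to the variable with the largest $r_l$ and hold the others constant. ∎

## 7. Conclusion

We have shown that local optimality alone limits how widely objects are shared. With a sparse fuzzifier, the largest mean overlap in $\mathbb R^p$ is $N_0+\gamma p$, up to an exponentially small error. This supports the use of the complementary root fuzzifier with many clusters, since the guarantee covers every proper local minimiser. The power fuzzifier has no comparable guarantee, even when the uniform solution is unstable. For Gaussian kernels, the worst-case effects of small bandwidths add under the sum kernel and multiply under the product kernel.

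The analysis has some limitations. It does not cover saddle points at which an algorithm may be stopped, and our extremal examples are not claimed to be global minimisers. The exact value of $\beta(t,p)$ for $0<\rho<\infty$ remains open, as does the criterion for $p=1$. Unsquared distances would also need a separate treatment.

## Appendix A. Proof of Proposition 4.1

Let $G(\mathbf V)$ be the weighted objective, including the anchors, minimised over the memberships. We first show that the prescribed centres are a strict local minimiser of $G$. Move each $v_i$ by $h_i$. As $h\to0$, the new optimal memberships $u'$ tend to the old memberships $u$.

For a point $x$ that is not an anchor, put $y_i=x-v_i$, $d_i=\|y_i\|^2$ and $\delta_i=u_i'-u_i$. Since $\sum_i\delta_i=0$, its cost changes by at least $\sum_i\{B_i-2t(u_i)\langle y_i,h_i\rangle\}$, where

$$
B_i=\{t(u_i')-t(u_i)\}\{d_i-2\langle y_i,h_i\rangle\}-\mu\delta_i .
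$$

If $i$ is not tight, then $u_i=0$ and $ad_i>\mu$. As $t(\delta_i)\ge a\delta_i$, we get $B_i\ge0$ for small $h$.

If $i$ is tight, our assumptions ensure that $t$ is $\mathcal C^2$ near $u_i$ in $[0,1]$, with $t'(u_i),t''(u_i)>0$. Taylor expansion, followed by minimisation of a quadratic in $\delta_i$, gives

$$
B_i=\{\tfrac12+o(1)\}t''(u_i)d_i\delta_i^2-\{2+o(1)\}t'(u_i)\delta_i\langle y_i,h_i\rangle\ge-\{1+o(1)\}\,g(u_i)\frac{\langle y_i,h_i\rangle^2}{d_i}.
$$

The cost of the anchor at $v_i$ rises from zero to at least $\{1-o(1)\}\|h_i\|^2$. After weighting and summing, the linear terms cancel because $f_i=0$. Therefore

$$
G(\mathbf V+h)-G(\mathbf V)\ge\sum_i\{\alpha_i-\lambda_{\max}(\mathbf M_i)-o(1)\}\|h_i\|^2,
$$

which is positive for small $h\neq0$.

Now normalise the weights and approximate them by multiples of $1/n$ that sum to one. Replace each point by the corresponding number of distinct observations within distance $1/n$ of it. The resulting averaged objectives $G_n$ converge uniformly to $G$ on a small closed ball about $\mathbf V$. Their minimisers $\mathbf V_n$ over this ball converge to $\mathbf V$, so they are eventually local minimisers of $G_n$ with distinct centres.

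Let $\mathbf U_n$ be the optimal memberships for $\mathbf V_n$. By continuity, their empirical distributions converge as claimed, and eventually no cluster is empty. Since $J(\mathbf U_n,\cdot)\ge nG_n$ with equality at $\mathbf V_n$, the convex function $J(\mathbf U_n,\cdot)$ is minimised at $\mathbf V_n$. Hence $\mathbf V_n$ consists of the centres of $\mathbf U_n$.

Finally, if $\mathbf U'$ is close to $\mathbf U_n$, its centres $\mathbf V'$ are close to $\mathbf V_n$, and

$$
J_{\rm FRC}(\mathbf U')\ge nG_n(\mathbf V')\ge nG_n(\mathbf V_n)=J_{\rm FRC}(\mathbf U_n).
$$

Thus $\mathbf U_n$ is a proper local minimiser. ∎

## Appendix B. The lattice construction for Theorem 4.3

Since $t'(2^{-p})=a+O(2^{-p})$, every sufficiently large $p$ satisfies

$$
t'(2^{-p})\,p/4<a\,(p/4+2). \tag{8}
$$

Fix such a $p$. Until the final display, implied constants may depend on $p$ and $t$, but not on $L$.

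**The shared points.** Take $\{0,1,\dots,L\}^p$ as the centres, and give unit weight to the midpoint of each of the $L^p$ unit cubes. A midpoint has squared distance $p/4$ from the vertices of its cube, and at least $p/4+2$ from all other centres. By (1) and (8), its tight clusters are exactly those $2^p$ vertices, each with membership $2^{-p}$.

The midpoints contribute at most $\Lambda\mathbf I$ to each $\mathbf M_i$, where $\Lambda=2^pg(2^{-p})/p$. By symmetry, $f_i=0$ at interior centres. The vector $f=(f_{ik})\in\mathbb R^{cp}$ therefore has $\|f\|_1=O(L^{p-1})$.

**Balancing the boundary.** Consider a point $x=v_i\pm\delta b_k$, with $\delta<1/2$ small. Its optimal cost is at most $\delta^2$, and all other centres are at distance at least $1/2$. Hence

$$
\sum_{l\ne i}t(u_l)\|x-v_l\|\le2\delta^2,\qquad a(1-u_i)\le\sum_{l\ne i}t(u_l)\le4\delta^2 .
$$

A unit weight at $x$ thus changes $f$ by $\pm\delta$ in coordinate $(i,k)$, plus an error of $\ell^1$-norm at most

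$$
2\sqrt p\,\delta^2+\delta\{1-t(1-4\delta^2/a)\}.
$$

Fix $\delta$, independently of $L$, so that this is at most $\delta/2$ and $4\delta^2/a\le1/2$.

For every $(i,k)$, place weight $|f_{ik}|/\delta$ at whichever of $v_i\pm\delta b_k$ opposes $f_{ik}$. This uses total weight $\|f\|_1/\delta$ and at least halves $\|f\|_1$. Repeating the step and summing the geometric series gives $f=0$. The added weights are non-negative, lie on a fixed finite set, and total $O(L^{p-1})$.

**The anchors.** Each added point has $O(1)$ tight clusters. Indeed, a lattice neighbour $v_l$ of $v_i$ has $u_l\le1/2$ and $d_l\le4$, so $\mu\le4t'(1/2)$, and every tight centre lies within squared distance $\mu/a$. Since $g$ is bounded, the added points contribute $O(L^{p-1})$ to $\sum_i\operatorname{Tr}\mathbf M_i$.

Proposition 4.1 therefore applies with anchors of total weight $\Lambda L^p+O(L^{p-1})$. As $L\to\infty$, the share of the midpoints tends to $1/(1+\Lambda)$. By (6),

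$$
\sup\bar N\ge N_0+\frac{2^p-N_0}{1+\Lambda}=N_0+\frac{p\,(1-N_02^{-p})}{g(2^{-p})+p2^{-p}}=N_0+\gamma p-O(p^22^{-p}),
$$

where the last constant depends only on $t$. ∎

## References

[1] J. C. Dunn, A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters, J. Cybernetics 3 (1973) 32–57.

[2] J. C. Bezdek, R. Ehrlich, W. Full, FCM: The fuzzy c-means clustering algorithm, Comput. Geosci. 10 (1984) 191–203.

[3] L. Kaufman, P. J. Rousseeuw, Finding Groups in Data, Wiley, 1990.

[4] J. Yu, Q. Cheng, H. Huang, Analysis of the weighting exponent in the FCM, IEEE Trans. Syst. Man Cybern. B 34 (2004) 634–639.

[5] E. Costa, J. R. J. Thompson, Spectrally tuned bandwidth selection for kernel fuzzy relational clustering, arXiv:2607.03117 (2026).

[6] R. Winkler, F. Klawonn, R. Kruse, Fuzzy c-means in high dimensional spaces, Int. J. Fuzzy Syst. Appl. 1 (2011) 1–16.

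[7] P. Tiwari, P. Rathore, Fuzzy e-means: Fuzzy c-means on large data with moving-average mini-batch updates, arXiv:2611.29241 (2026).

[8] P. J. Rousseeuw, E. Trauwaert, L. Kaufman, Fuzzy clustering with high contrast, J. Comput. Appl. Math. 64 (1995) 81–90.

[9] F. Klawonn, F. Höppner, What is fuzzy about fuzzy clustering? Understanding and improving the concept of the fuzzifier, in: Advances in Intelligent Data Analysis V, Springer, 2003, pp. 254–264.

[10] F. Klawonn, F. Höppner, An alternative approach to the fuzzifier in fuzzy clustering to obtain better clustering results, in: Proc. EUSFLAT, 2003.

[11] G. Stamatelis, K. Koutroumbas, A generalized sparse fuzzy clustering framework with automated cluster cardinality estimation ability, arXiv:2611.00159 (2026).

[12] A. R. Kinjo, D. T. C. Lai, Hybrid fuzzy-crisp clustering algorithm: Theory and experiments, arXiv:2303.14366 (2023).

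[13] M. A. Ismail, S. Z. Selim, Fuzzy c-means: Optimality of solutions and effective termination of the algorithm, Pattern Recognit. 19 (1986) 481–485.

[14] T. Kim, J. C. Bezdek, R. J. Hathaway, Optimality tests for fixed points of the fuzzy c-means algorithm, Pattern Recognit. 21 (1988) 651–663.

[15] J. Yu, M.-S. Yang, Optimality test for generalized FCM and its application to parameter selection, IEEE Trans. Fuzzy Syst. 13 (2005) 164–176.

[16] D. Balagué, J. A. Carrillo, T. Laurent, G. Raoul, Dimensionality of local minimizers of the interaction energy, Arch. Ration. Mech. Anal. 209 (2013) 1055–1088.

[17] J. C. Bezdek, Cluster validity with fuzzy sets, J. Cybernetics 3 (1973) 58–73.
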